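# How Much Pretraining Replaces Model-X? Sharp Limits for Sequential Conditional Independence Testing in a Binary Hölder Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential conditional independence tests can be exactly valid when the Model-X conditional is known. When it is estimated, recent Type I error bounds grow exponentially in an accumulated product of two estimation errors. We determine how far such bounds can be improved in one nonparametric model. The variables $A,B$ are binary, $C$ is uniform on $[0,1]^d$, and the conditional means have known Hölder smoothness $ad>0$ and $bd\in[0,ad]$. The alternative has a small signal and is known except for $\mathbb E[A\mid C]$.

For every stream length $n$ and every number $N$ of auxiliary $(A,C)$ pairs, we bound from below the log-wealth that any valid procedure loses to the Model-X oracle. The same rate bounds the logarithm of the Type I inflation of any test that keeps pace with the oracle. For $a\ne1/4$, a hedged betting strategy matches both bounds up to constants. In that case, at a fixed signal, the loss stays bounded if and only if $N\gtrsim n^{1+1/\max\{a+b,\,2a-1/2\}}$, and the product of minimax regression rates has the right order only when $a=b$ and $N=O(n)$.

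## 1 Introduction

Can a large unlabeled dataset stand in for knowing how a treatment was assigned? Without such a dataset, how much evidence is lost by learning the assignment from the stream being tested? Could a better test avoid the resulting Type I error inflation? These questions arise whenever a sequential test of *conditional independence* (CI), $A\perp\!\!\!\perp B\mid C$, is run without exact knowledge of $P_{A\mid C}$.

He and Sutherland (2026) evaluate their sequential kernel test, SKCI, in three modes. The conditional is known in *Oracle* mode, learned from auxiliary data in *Pretrained* mode, and learned from the stream in *Online* mode. They bound the Type I error by $\alpha\exp(\sum_t\lambda_tU_t)$, where $\lambda_t$ is the stake and $U_t$ contains the product of the two regression errors. This leaves open how small the exponent can be for a test that retains the oracle's speed.

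We answer this for binary $A,B$, uniform $C$, and Hölder conditional means, with the mean of $A$ at least as smooth as that of $B$. The tester knows the smoothness, and knows everything about a small-signal alternative except the Model-X conditional. One explicit rate $R(n,N)$ bounds from below both the log-wealth lost by valid procedures and the inflation exponent of oracle-speed tests. These lower bounds apply to all procedures. A betting strategy attains them, up to constants, unless the smoothness of $\mathbb E[A\mid C]$ is exactly $d/4$.

For example, let $d=1$, let $\mathbb E[A\mid C]$ be Lipschitz, let $\mathbb E[B\mid C]$ be unrestricted under the null, and fix the signal.

| | Product of minimax errors | Sharp order |
|---|---|---|
| Exponent in Online mode | $n^{2/3}$ | $n^{1/3}$ |
| Auxiliary pairs needed for a bounded exponent | $n^{3}$ | $n^{5/3}$ |

## 2 Background

We first recall the betting framework and the available guarantees, and then specify the model.

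### 2.1 Testing by Betting

An *e-variable* is a nonnegative statistic with mean at most one under every null distribution. An *e-process* is a nonnegative adapted process whose value at every stopping time is an e-variable. Rejecting when it reaches $1/\alpha$ gives an anytime-valid test of level $\alpha$. Power is measured by expected log-wealth under the alternative (Grünwald, de Heide and Koolen, 2024).

Without assumptions, no valid CI test has nontrivial power (Shah and Peters, 2020). Under the Model-X assumption that $P_{A\mid C}$ is known (Candès et al., 2018), the log-optimal wealth is a likelihood ratio (Grünwald, Henzi and Lardy, 2024).

### 2.2 Guarantees with an Estimated Conditional

Berrett et al. (2020) bound the additive excess Type I error by a total variation distance, and Grünwald, Henzi and Lardy (2024) extend this to sequential tests. An additive bound says little about relative inflation when $\alpha$ is small. He and Sutherland (2026) give a multiplicative bound involving a product of errors. Reyero-Lobo et al. (2026) and Bortolato and Roma (2026) obtain product-type bounds for other payoffs. The former also observe that stakes which shrink under the null can reduce inflation.

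**Limits of Existing Results.** These results analyze particular constructions. Minimax theory for CI testing concerns separation rates at fixed error levels (Neykov et al., 2021). Closest to our question, Hao and Grünwald (2024) compute optimal log-wealth for finite-dimensional exponential family nulls, where the nuisance parameter costs $O(1)$ against a simple alternative. We know of no earlier determination of this cost for a nonparametric conditional as a function of the auxiliary sample size.

### 2.3 A Binary Hölder Model

Let $A,B\in\{-1,1\}$ and $C\sim\mathrm{Unif}[0,1]^d$. Unmarked norms and inner products are those of $L^2[0,1]^d$. For $s>0$, let $\mathcal H^s$ contain the functions whose partial derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by one, with those of the top order $(s-\lceil s\rceil+1)$-Hölder with constant one. Let $\mathcal H^0$ contain all measurable functions bounded by one.

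Fix $a>0$ and $0\le b\le a$. The null $\mathcal Q$ consists of the laws
$$Q_{f,g}(A,B\mid C)=\tfrac14\,(1+Af(C))(1+Bg(C)),\qquad f\in\mathcal H^{ad},\ g\in\mathcal H^{bd}.$$
These are all the CI laws with conditional means in the two balls.

The alternatives have a known signal $\rho\in(0,\rho_0]$ and an unknown $f\in\mathcal A=\{f\in\mathcal H^{ad}:\|f\|_\infty\le1/2\}$:
$$P_f(A,B\mid C)=\tfrac14\bigl(1+Af(C)+\rho(1-f(C)^2)AB\bigr).\tag{1}$$
Under $P_f$, the conditional means of $A$ and $B$ are $f$ and $0$. The constant $\rho_0\le1/6$ is sufficiently small. It and all other constants, including those in $\lesssim$ and $\asymp$, depend only on $(a,b,d)$ unless stated otherwise.

The tester sees $N\ge0$ auxiliary pairs $(A_i,C_i)$, indexed by $1-N\le i\le0$, followed by triples $(A_t,B_t,C_t)$, $t\ge1$. All are drawn independently from the same law. They generate the filtration $(\mathcal F_i)$, and $\mathbb E_i$ denotes expectation given $\mathcal F_i$.

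An oracle that knows $f$ has wealth
$$L_n^f=\prod_{t=1}^np_t^*,\qquad p_t^*=1+\rho(A_t-f(C_t))B_t .$$
Its payoff is the residual product underlying SKCI, with linear kernels on $A,B$ and a constant kernel on $C$. The process $L^f$ is a martingale under every $Q_{f,g}$. It also equals $dP_f/dQ_{f,0}$ on $\mathcal F_n$, so it is log-optimal. We study the minimax loss
$$\Delta(n,N)=\inf_E\ \sup_{f\in\mathcal A}\ \mathbb E_{P_f}\log\frac{L_n^f}{E},$$
where $E$ ranges over $\mathcal F_n$-measurable e-variables for $\mathcal Q$.

## 3 Methodology

This section defines the rate and a betting strategy that attains it.

**The Target Rate.** With $m=N+n$ and real $K\ge1$, put
$$r_1(K)=\frac{\rho^2K}{m},\qquad r_2(K)=\Bigl(\frac{\rho^4K^{1-4a}}{n}\Bigr)^{1/3},\qquad r_3(K)=\rho K^{-a-b},$$
$$r(n)=\sup_{K\ge1}\min\{r_1(K),r_2(K),r_3(K)\},\qquad R(n,N)=n\min\{r(n),\rho^2\}.\tag{2}$$

To interpret this, divide the cube into $K$ cells. A null can imitate dependence by perturbing $f$ and $g$ with the same hidden sign in each cell. Three things limit its gain per round:

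- The signs can be exposed by comparing $A$'s with $B$'s in the same cell, which gives $r_1$.
- They can be exposed by comparing $B$'s with one another, which gives $r_2$.
- Smoothness bounds the perturbations, which gives $r_3$.

**The Hedging Operator.** Let $K_j=2^{jd}$. Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree at most $\lceil ad\rceil$ on each of the $K_j$ dyadic cubes. The ranges are nested, and $\operatorname{rank}\Pi_j\lesssim K_j$. By scaling, $\Lambda=\sup_j\|\Pi_j\|_{\infty\to\infty}$ is finite. By Taylor expansion, $\|u-\Pi_ju\|\lesssim K_j^{-s/d}$ for $u\in\mathcal H^s$ and $0\le s\le ad$. Write $D_j=\Pi_j-\Pi_{j-1}$. We identify these operators with their kernels.

Given $n$, let $J$ be the least $j\ge0$ with $r_1(K_j)>r(n)$, and let $\mathcal J$ be the finite set $\{j>J:r_3(K_j)>r(n)\}$. Define
$$H=\rho\sqrt{n/m}\;\Pi_J+\sum_{j\in\mathcal J}w_jD_j,\qquad w_j=\bigl(n\rho^2K_j^{-1-2a}\bigr)^{1/3}.\tag{3}$$

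**Data Partitioning.** Epoch $k\ge0$ is $I_k=\{n_k,\dots,2n_k-1\}$, where $n_k=2^k$. Put $m_k=N+n_k$, and let $\Pi^{(k)},H_k$ be the operators $\Pi_J,H$ for $n=n_k$.

Betting begins in epoch 2. Of the $m_k-1$ observations preceding epoch $k\ge2$, the latest $\lfloor m_k/2\rfloor$ form a correction set $S_k$, and the others form a training set. These sets have sizes at least $m_k/3$ and $m_k/4$.

Average $A_i\Pi^{(k)}(C_i,\cdot)$ over the training set. The pilot estimate $\bar f_k$ is the $L^2$ projection of this average onto the convex set $\{u\in\operatorname{range}\Pi^{(k)}:\|u\|_\infty\le\Lambda\}$.

**A Hedged Payoff.** For $t\in I_k$, $k\ge2$, let $p_t=1+\rho(A_t-\bar f_k(C_t))B_t$. Let $p_i=1$ for $i\le3$. Define
$$h_k=\frac{\rho}{|S_k|}\sum_{i\in S_k}\frac{A_i-\bar f_k(C_i)}{p_i}\,\Pi^{(k)}(C_i,\cdot)+\frac1{|I_{k-1}|}\sum_{i\in I_{k-1}}\frac{B_i}{p_i}\,H_k(C_i,\cdot).\tag{4}$$
Let $\tilde h_k$ be $h_k$ truncated to $[-1/4,1/4]$. Set $W_t=1$ for $t\le3$, and
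$$W_t=W_{t-1}\bigl(p_t-B_t\tilde h_k(C_t)\bigr)e^{-2\|h_k\|^2},\qquad t\in I_k,\ k\ge2.\tag{5}$$
For small $\rho_0$, every $p_t$ lies in $[3/4,5/4]$, so the wealth is positive.

The first sum in (4) cancels the low-frequency null drift on average, in the spirit of undersmoothed bias correction (Newey and Robins, 2018). The second sum is a side bet *against* the pattern seen in earlier $B$'s. It loses about $\langle g,H_kg\rangle$ per round under the null, which offsets the remaining drift, and it costs little under the alternative.

Using a quadratic statistic to certify a fit goes back at least to Robins and van der Vaart (2006). The threshold $d/4$ is familiar from quadratic functionals (Bickel and Ritov, 1988). Truncating the payoff and compensating the wealth follow He and Sutherland (2026).

## 4 Theoretical Analysis

All results concern the model of Section 2.3, and the proofs are in the appendices. We first construct a hard null mixture and analyze the hedged wealth. We then combine the two to obtain the optimal loss and the optimal Type I inflation.

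### 4.1 A Null Mixture That Imitates Dependence

**Lemma 4.1 (Hidden Signs).** *For every $n\ge1$ and $N\ge0$ there are functions $f_\theta\in\mathcal A$ and $g_\theta\in\mathcal H^{bd}$, indexed by a uniform sign vector $\theta$, with the following properties. Let $\bar Q_0,\bar Q_1$ be the mixtures over $\theta$ of the data laws under $Q_{f_\theta,0}$ and $Q_{f_\theta,g_\theta}$. Let $M_t=d\bar Q_1/d\bar Q_0$ on $\mathcal F_t$. Let $\mathbf P$ be the joint law of $\theta$ and data drawn from $P_{f_\theta}$. For constants $c,R_0>0$, with $R=R(n,N)$:*

1. $\mathbf E\log M_n\ge cR$.
2. *If $R\ge R_0$, then $\mathbf P(\log M_t\ge cR\text{ for all }n/36<t\le n)\ge7/8$.*

Perturbing both regressions by common signs is the device of Robins et al. (2009). They use it to make two hypotheses indistinguishable. Here the hypotheses may be far apart, and we need the growth of the likelihood ratio of two null mixtures under a third law.

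### 4.2 Drift and Growth of the Hedged Wealth

**Proposition 4.2 (Hedged Betting).** *Suppose $a\ne1/4$. There is a constant $c_1$ such that, for all $Q\in\mathcal Q$, $f\in\mathcal A$ and $n\ge1$:*

1. $\mathbb E_QW_n\le\exp(c_1nr(n))$.
2. *For every stopping time $\tau$ and every $k$, $\ \mathbb E_Q[W_\tau;\tau\in I_k]\le2\exp(2c_1n_kr(n_k))$.*
3. *For every stopping time $\sigma\le n$, $\ \mathbb E_{P_f}\log(L^f_\sigma/W_\sigma)\lesssim nr(n)+\rho^2$ and $\mathbb E_{P_f}[W_\sigma/L^f_\sigma]\le1$.*

Part 1 does not come from bounding each round's conditional drift. The random part of the drift is a sum over earlier observations, and we charge each summand to the observation that produced it.

### 4.3 The Optimal Loss in Log-Wealth

**Theorem 4.3 (Price of Learning the Conditional).** *For all $n\ge1$, $N\ge0$ and $\rho\le\rho_0$,*
$$\Delta(n,N)\gtrsim R(n,N).$$
*If $a\ne1/4$, then also $\Delta(n,N)\lesssim R(n,N)+\rho^2$. In that case, for each $N$ and $\rho$, a single e-process has loss $\lesssim R(n,N)+\log\log(n+3)$ at every $n$.*

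The extra $\rho^2$ is the order of the oracle's gain from one observation. Applying the lower bound to a normalized wealth shows that every wealth process $W'$, including that of SKCI, satisfies
$$\log\sup_{Q\in\mathcal Q}\mathbb E_QW'_n+\sup_{f\in\mathcal A}\mathbb E_{P_f}\log\frac{L_n^f}{W'_n}\ \gtrsim\ R(n,N).$$
Inflation under the null and lost growth under the alternative therefore cannot both be $o(R)$.

### 4.4 The Optimal Type I Error Inflation

The level-$\alpha$ oracle rejects at $\tau_f=\inf\{t:L_t^f\ge1/\alpha\}$. Say that a test with rejection time $\tau$ *keeps pace* if $P_f(\tau\le\tau_f)\ge1/2$ for every $f\in\mathcal A$. Let $\alpha^*$ be the infimum of $\sup_{Q\in\mathcal Q}Q(\tau<\infty)$ over such tests.

**Theorem 4.4 (Unavoidable Inflation).** *Let $0<\alpha\le1/2$, $N\ge0$, $\rho\le\rho_0$ and $n=\lceil8\rho^{-2}\log(1/\alpha)\rceil$. There are constants $c,c'>0$ such that*
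$$\alpha^*\ge\alpha\exp\bigl(cR(n,N)-c'\bigr).$$
*If $a\ne1/4$, then also $\alpha^*\le\alpha\exp\bigl(c'R(n,N)+c'\bigr)$.*

Thus the exponential form of He and Sutherland's bound is necessary for tests that keep pace. This holds for any regression method, calibration scheme or staking rule.

### 4.5 Online and Pretrained Modes

**Corollary 4.5.** *Suppose $a\ne1/4$. In parts 1–3, $\rho\le\rho_0$ is fixed, constants may depend on it, and $n\to\infty$.*

1. *In Online mode,*
$$\Delta(n,0)\asymp\begin{cases}n^{1/(1+2a)},&a>1/4,\\ n^{(1-2a+2b)/(1-a+3b)},&a<1/4.\end{cases}$$
2. *$\Delta(n,N)=O(1)$ if and only if $N\gtrsim n^{1+1/\max\{a+b,\,2a-1/2\}}$.*
3. *If $a<1/4$, then $\Delta(n,N)\asymp\Delta(n,0)$ whenever $N\lesssim n^{(1+a+b)/(1-a+3b)}$.*
4. *Let $\rho\to0$ with $n\asymp\rho^{-2}$. Then $\Delta(n,N)\to0$ if and only if $a>1/4$ or $N\rho^{1/(a+b)}\to\infty$.*

For comparison, insert the minimax regression rates into a product-of-errors bound at a constant stake. The resulting exponent is
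$$\sum_{t\le n}(N+t)^{-\frac a{1+2a}}\,t^{-\frac b{1+2b}}\asymp m^{-\frac a{1+2a}}\,n^{1-\frac b{1+2b}}.\tag{6}$$
For fixed $\rho$ and $a\ne1/4$, this has the order of $R(n,N)$ when $a=b$ and $N=O(n)$. It has strictly larger order when $b<a$ or $N/n\to\infty$.

## 5 Discussion

In this model, some Type I inflation is unavoidable at oracle speed unless the auxiliary sample is polynomially larger than the stream. The product of errors usually overstates how much.

The lower bounds persist if the null or the set of alternatives is enlarged. The upper bounds are narrower. They use the law of $C$, the smoothness, the signal $\rho$, and the fact that $\mathbb E[B\mid C]=0$ under the alternative. Their purpose is to show that the lower bounds are sharp, and we have not evaluated the strategy empirically. We leave open adaptation to these quantities, the case $b>a$, and a matching upper bound at $a=1/4$.

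## A Proof of Lemma 4.1

We choose the perturbations, show that their signs are learned slowly, and then follow the likelihood ratio one round at a time.

### A.1 The Perturbations

Each $r_i$ is a multiple of a fixed power of $K$. Rounding in (2) therefore gives $K=q^d$, with $q$ a positive integer, such that
$$G:=\min\{\rho^2,r_1(K),r_2(K),r_3(K)\}\asymp R/n.$$
Put $z=G/\rho$, $x_0=\min\{K^{-a},\sqrt z\}$ and $y_0=z/x_0=\max\{zK^a,\sqrt z\}$. Then $x_0\le y_0$ and $x_0\le K^{-a}$. Also $y_0\le K^{-b}$, because $z\le K^{-a-b}$ and $b\le a$. Moreover,
$$z^2\le G,\qquad \frac{mz^2}K=\frac{G^2}{r_1(K)}\le G,\qquad \frac{ny_0^4}K\le\max\Bigl\{\frac{G^4}{r_2(K)^3},\frac{mz^2}K\Bigr\}\le G.$$
For a small constant $\eta\le1/8$, set $x=\eta x_0$, $y=\eta y_0$ and $\varepsilon=(mx^2+ny^2)/K$. Then
$$\rho xy=\eta^2G,\qquad x^2y^2\le\eta^4G,\qquad x^2\varepsilon\le y^2\varepsilon\le2\eta^4G.\tag{7}$$
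Implied constants in this appendix do not depend on $\eta$.

Fix a smooth $\varphi$, compactly supported in $(0,1)^d$, with $0\le\varphi\le1$ and $\nu=\int\varphi^2>0$. Split $[0,1]^d$ into $K$ equal cubes, and let $\psi$ be a rescaled copy of $\varphi$ on each. Give the cubes independent uniform signs, and regard $\theta$ as the resulting piecewise constant function. Define
$$f_\theta=x\theta\psi,\qquad g_\theta=y\theta\psi .$$
The Hölder norm of order $s$ of $\theta\psi$ is $O(q^s)$. Hence $f_\theta\in\mathcal A$ and $g_\theta\in\mathcal H^{bd}$ for small $\eta$.

### A.2 Posterior Means of the Signs

Fix $1\le t\le n$. Let $\mu^0,\mu^1,\mu^P$ be the posterior means, given $\mathcal F_{t-1}$, of the sign of the cube containing $C_t$, computed in the models $\bar Q_0$, $\bar Q_1$ and $\mathbf P$. We claim that
$$\mathbf E\bigl[(\mu^0)^2+(\mu^1)^2+(\mu^P)^2\bigr]\lesssim\varepsilon.\tag{8}$$

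The likelihoods factor over cubes. Each posterior mean is therefore the hyperbolic tangent of a sum over earlier observations in that cube. Write $\psi_i=\psi(C_i)$. An auxiliary observation contributes $\operatorname{artanh}(x\psi_iA_i)$ to all three sums. A stream observation contributes, respectively,
$$\operatorname{artanh}(x\psi_iA_i),\qquad \operatorname{artanh}(x\psi_iA_i)+\operatorname{artanh}(y\psi_iB_i),\qquad \operatorname{artanh}\frac{x\psi_iA_i}{1+\rho(1-x^2\psi_i^2)A_iB_i}.$$

Condition on $\theta$ and $C_t$. The earlier observations are independent, and each falls in the relevant cube with probability $1/K$.

Each term involving $x$ is $O(x)$ and is odd under $(A_i,B_i)\mapsto(-A_i,-B_i)$. The odd part of (1) is $Af/4$, so the mean of such a term given $C_i$ is $O(x^2)$. The term involving $y$ is $O(y)$ and has conditional mean zero.

Each sum thus has mean $O(\varepsilon)$ and variance $O(\varepsilon)$. Since $|\tanh u|\le\min\{1,|u|\}$, the left side of (8) is $\lesssim\min\{1,\varepsilon+\varepsilon^2\}\le2\varepsilon$.

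### A.3 Growth of the Likelihood Ratio

The auxiliary sample has the same law under both null mixtures, so $M_0=1$. Comparing their predictive probabilities gives $M_t/M_{t-1}=(1+u_t)/(1+v_t)$, where
$$u_t=\psi_t\mu^1(xA_t+yB_t)+xy\psi_t^2A_tB_t,\qquad v_t=x\psi_t\mu^0A_t .$$
Since $|u_t|,|v_t|\le1/2$, we have $\log(M_t/M_{t-1})\ge u_t-v_t-u_t^2$.

Under $\mathbf P$, given $\mathcal F_{t-1}$ and $C_t$, the means of $A_t$, $B_t$ and $A_tB_t$ are $x\psi_t\mu^P$, $0$ and $\rho(1-x^2\psi_t^2)\ge\rho/2$. Hence
$$\mathbf E[u_t-v_t\mid\mathcal F_{t-1}]\ge\tfrac\nu2\rho xy-\delta_t,\qquad \delta_t=x^2\,\mathbf E\bigl[|\mu^P(\mu^1-\mu^0)|\,\big|\,\mathcal F_{t-1}\bigr].$$
By (7) and (8), each of $\mathbf E\delta_t$, $\mathbf Eu_t^2$ and $\mathbf Ev_t^2$ is $\lesssim\eta^4G$.

Let $X_t$ be the martingale part of $\sum_{i=1}^t(u_i-v_i)$, and let $Y=\sum_{t=1}^n(\delta_t+u_t^2)$. For all $t\le n$,
$$\log M_t\ge\tfrac\nu2\eta^2Gt+X_t-Y,\qquad\text{with}\quad \mathbf EX_n^2+\mathbf EY\lesssim\eta^4nG.$$
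Taking expectations at $t=n$ proves part 1 for small $\eta$.

For part 2, let $\beta=\nu\eta^2nG/216$. The linear term is at least $3\beta$ when $t>n/36$. Markov's inequality gives $\mathbf P(Y>\beta)\lesssim\eta^2$. Doob's inequality gives $\mathbf P(\max_{t\le n}|X_t|>\beta)\lesssim1/(nG)$. Both probabilities are at most $1/16$ for small $\eta$ and large $R_0$. Outside these events, $\log M_t\ge\beta$ for all $n/36<t\le n$. ∎

## B Proof of Proposition 4.2

We record the properties of the rate and of the operator $H$, and then treat the null and the alternative in turn.

### B.1 The Rate and the Hedging Operator

For fixed $N$, the function $r(n)$ is nonincreasing. If $t\le n$, replace $(t,K)$ by $(n,K(n/t)^{1/(1+2a)})$ in (2). This multiplies each $r_i$ by at least $(t/n)^{2a/(1+2a)}$; for $r_3$ this uses $b\le a$. Consequently
$$t\,r(t)\le(t/n)^{1/(1+2a)}\,n\,r(n),\qquad \sum_{k:\,n_k\le n}n_kr(n_k)\lesssim nr(n).\tag{9}$$

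**Lemma B.1.** *Suppose $a\ne1/4$, and write $r=r(n)$. The objects in (3) satisfy:*

1. *$K_J\ge m^{1/(1+2a)}$ and $\rho^2K_J/m\lesssim r$.*
2. *$H\succeq\rho\sqrt{n/m}\,\Pi_J$, and $H$ has operator norm $\lesssim\rho^{2/3}$ on both $L^2$ and $L^\infty$.*
3. *$\operatorname{tr}H^2\lesssim nr$.*
4. *$\rho\langle f,(I-\Pi_J)g\rangle-\frac12\langle g,Hg\rangle\lesssim r$ for all $f\in\mathcal H^{ad}$ and $g\in\mathcal H^{bd}$.*

*Proof.* At $K=m^{1/(1+2a)}$ we have $r_1=\rho^2K^{-2a}$, $r_2\ge\rho^{4/3}K^{-2a}$ and $r_3\ge\rho K^{-2a}$. Hence $r\ge r_1(K)$, so $K_J>K\ge1$. Minimality of $J$ gives $r_1(K_J)\le2^dr$. This proves part 1. It follows that $w_j\le\rho^{2/3}(K_J/K_j)^{1/3}$, and summing over $j$ proves part 2.

For $j\in\mathcal J$, both $r_1(K_j)$ and $r_3(K_j)$ exceed $r$, so $r_2(K_j)\le r$. Because $a\ne1/4$, the sequence $r_2(K_j)$ is geometric with ratio different from one. Thus $\sum_{j\in\mathcal J}r_2(K_j)\lesssim r$. The weights satisfy
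$$w_j^2K_j/n=\rho^2K_j^{-2a}/w_j=r_2(K_j).$$
Therefore $\operatorname{tr}H^2\lesssim nr_1(K_J)+n\sum_{j\in\mathcal J}r_2(K_j)\lesssim nr$, which is part 3.

For part 4, expand $\langle f,(I-\Pi_J)g\rangle=\sum_{j>J}\langle D_jf,D_jg\rangle$. We have $\|D_jf\|\lesssim K_j^{-a}$ and $\|D_jg\|\lesssim K_j^{-b}$. For $j\in\mathcal J$,
$$\rho\langle D_jf,D_jg\rangle-\frac{w_j}2\|D_jg\|^2\le\frac{\rho^2\|D_jf\|^2}{2w_j}\lesssim r_2(K_j).$$
Each remaining level contributes $\lesssim r_3(K_j)$. These values are at most $r$ and decrease geometrically. ∎

### B.2 The Wealth under the Null

Fix $Q_{f,g}$ and $n$. Let $n_k'=|I_k\cap[1,n]|$. Sums over epochs below have $k\ge2$.

**Charging the Drift to Earlier Observations.** For $1-N\le i\le n$, define
$$s_i=\sum_{k:\,i\in S_k}\frac{n_k'}{|S_k|}\,\rho\,(A_i-\bar f_k(C_i))\,(\Pi^{(k)}g)(C_i)+\sum_{k:\,i\in I_{k-1}}\frac{n_k'}{|I_{k-1}|}\,B_i\,(H_kg)(C_i).$$
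If $i\in S_k$, then $\bar f_k$ is $\mathcal F_{i-1}$-measurable. So $s_i$ is adapted, and by (4),
$$\sum_i\frac{s_i}{p_i}=\sum_kn_k'\langle h_k,g\rangle,\qquad \sum_i\mathbb E_{i-1}s_i=\sum_kn_k'\Bigl(\rho\langle f-\bar f_k,\Pi^{(k)}g\rangle+\langle g,H_kg\rangle\Bigr).\tag{10}$$

If $i\in S_k$, then $N+i<m_k\le2(N+i)$. Hence
$$\sum_{k:\,i\in S_k}\frac{n_k'}{|S_k|}\sqrt{\frac{m_k}{n_k}}\le3\sum_{k:\,n_k\le2(N+i)}\sqrt{\frac{n_k}{N+i}}\le15.\tag{11}$$
The second sum defining $s_i$ has at most one term, whose coefficient is at most 2. With Lemma B.1(2), this gives $|s_i|\lesssim\rho^{2/3}$. Cauchy–Schwarz with the weights in (11) also gives
$$\sum_i\mathbb E_{i-1}s_i^2\lesssim\sum_kn_k'\Bigl(\rho^2\sqrt{\tfrac{n_k}{m_k}}\,\|\Pi^{(k)}g\|^2+\|H_kg\|^2\Bigr)\lesssim\rho^{2/3}\sum_kn_k'\langle g,H_kg\rangle.$$
We can therefore choose $\rho_0$ so that
$$|s_i|\le\tfrac34,\qquad 4\sum_i\mathbb E_{i-1}s_i^2\le\tfrac12\sum_kn_k'\langle g,H_kg\rangle.\tag{12}$$

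**A One-Step Inequality.** Let $v_i=B_i\tilde h_k(C_i)$ for $i\in I_k$, and $v_i=0$ for $i\le3$. Put $F_i=p_i-v_i\in[1/2,3/2]$ and $z_i=s_i/p_i\in[-1,1]$. Using $e^{-z}\le1-z+z^2$ on $[-1,1]$,
$$F_ie^{-z_i}\le F_i-s_i+v_iz_i+F_iz_i^2\le F_i-s_i+v_i^2+4s_i^2 .$$

Pointwise, $|h_k-\tilde h_k|\le h_k^2$. For $i\in I_k$ it follows that
$$\mathbb E_{i-1}[F_i+v_i^2]\le1+\gamma_i,\qquad \gamma_i:=\rho\langle f-\bar f_k,g\rangle-\langle h_k,g\rangle+2\|h_k\|^2.$$
The same holds for $i\le3$ with $\gamma_i=0$. Thus $\mathbb E_{i-1}[F_ie^{-z_i}]\le e^{\beta_i}$, where $\beta_i=\gamma_i-\mathbb E_{i-1}s_i+4\mathbb E_{i-1}s_i^2$ is predictable. The product $\prod_{i=1-N}^nF_ie^{-z_i-\beta_i}$ therefore has mean at most one.

**Cancellation.** By the first identity in (10), the terms $\langle h_k,g\rangle$ cancel $\sum_iz_i$ in this product. By the second, the product equals $W_ne^{-\Gamma}$, with
$$\Gamma=\sum_kn_k'\Bigl(\rho\langle f-\bar f_k,(I-\Pi^{(k)})g\rangle-\langle g,H_kg\rangle\Bigr)+4\sum_i\mathbb E_{i-1}s_i^2 .$$
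The pilot $\bar f_k$ drops out of the inner product because it lies in the range of $\Pi^{(k)}$. By (12), Lemma B.1(4) and (9), we have $\Gamma\le c_1nr(n)$ surely. This proves part 1.

**Stopping within an Epoch.** Part 2 is trivial for $k\le1$. For $k\ge2$, condition on $\mathcal F_{n_k-1}$. The factors of (5) in epoch $k$ are then i.i.d. According to their common mean, $W$ is a supermartingale or a submartingale throughout the epoch. In either case, optional stopping gives
$$\mathbb E_Q[W_\tau;\tau\in I_k]\le\mathbb E_QW_{n_k-1}+\mathbb E_QW_{2n_k-1}.$$
Part 2 follows from part 1, since $r(t)$ is nonincreasing and $tr(t)$ is nondecreasing.

### B.3 The Wealth under the Alternative

Fix $P_f$. Dividing by $p_i^*$ converts a conditional expectation under $P_f$ into one under $Q_{f,0}$. In particular, given $C_i$, the means of $1/p_i^*$, $A_i/p_i^*$ and $B_i/p_i^*$ are $1$, $f(C_i)$ and $0$.

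For $|u|\le1/4$ we have $u+u^2/3\le(1+u)\log(1+u)\le u+u^2$. Applying this to $u=p_t^*-1$ under $Q_{f,0}$, and using $|u|\le3\rho/2$, gives
$$\rho^2/4\le\mathbb E_{P_f}\log p_t^*\le\rho^2,\qquad|\log p_t^*|\le2\rho.\tag{13}$$

**The Pilot.** Let $J$ be the level used in epoch $k$. The training average is unbiased for $\Pi^{(k)}f$, with integrated variance $\lesssim K_J/m_k$. The convex set contains $\Pi^{(k)}f$, so projecting does not increase the distance to it. By Lemma B.1(1),
$$\rho^2\,\mathbb E\|\bar f_k-f\|^2\lesssim\rho^2\bigl(K_J/m_k+K_J^{-2a}\bigr)\lesssim r(n_k).\tag{14}$$

**The Hedge.** Split each sum in (4) into an $L^2$-valued martingale and its predictable part. By orthogonality of martingale increments, the two martingale parts have mean squared norms $\lesssim\rho^2K_J/m_k$ and $\lesssim\operatorname{tr}H_k^2/n_k$. Both are $\lesssim r(n_k)$.

For $i\in I_l$ with $l\ge2$, we have $|1/p_i-1/p_i^*|\le2\rho|f-\bar f_l|(C_i)$. Given $\mathcal F_{i-1}$ and $C_i$, the scalar coefficients $(A_i-\bar f_k(C_i))/p_i$ and $B_i/p_i$ in (4) therefore have means $(f-\bar f_k)(C_i)$ and $0$, up to errors $O(\rho|f-\bar f_l|(C_i))$. For $i\le3$ there is no error.

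The operators $\Pi^{(k)}$ and $H_k$ have bounded $L^2$ norms. Jensen's inequality, (14) and (9) now give
$$\mathbb E\|h_k\|^2\lesssim r(n_k)+\frac1{n_k}\sum_{2\le l<k}n_lr(n_l)\lesssim r(n_k).\tag{15}$$

**The Loss per Round.** For $t\in I_k$ with $k\ge2$,
$$\frac{F_t}{p_t^*}=1+\frac{B_t\,\zeta_k(C_t)}{p_t^*},\qquad\zeta_k=\rho(f-\bar f_k)-\tilde h_k .$$
This ratio has conditional mean one, as does $1/p_t^*$ for $1\le t\le3$. Hence $W/L^f$ is a supermartingale.

The ratio is at least $2/5$, and $\log(1+u)\ge u-u^2$ for $u\ge-3/5$. So the conditional mean increment of $\log(L^f/W)$ is $\lesssim\rho^2\|f-\bar f_k\|^2+\|h_k\|^2$. In the first three rounds it is at most $\rho^2$. These bounds are nonnegative, so their sum up to $\sigma$ is at most their sum up to $n$. Part 3 follows from (14), (15) and (9). ∎

## C Proofs of the Main Results

Throughout, $R=R(n,N)$. Under $\mathbf P$ we write $L_t=L_t^{f_\theta}$.

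### C.1 Proof of Theorem 4.3

Let $E$ be an e-variable. Two changes of measure give
$$\mathbf E\bigl[EM_n/L_n\bigr]=\mathbb E_{\bar Q_0}[EM_n]=\mathbb E_{\bar Q_1}E\le1.$$
By Jensen's inequality and Lemma 4.1, $\mathbf E\log(L_n/E)\ge\mathbf E\log M_n\ge cR$. The supremum over $f$ is at least this average.

For the upper bound, if $r(n)\ge\rho^2$, take $E=1$ and use (13). Otherwise take $E=W_ne^{-c_1nr(n)}$ and use Proposition 4.2.

Finally, set $E_0=1/2$ and
$$E_t=\frac12+\frac{W_t\,e^{-2c_1tr(t)}}{4(k+1)(k+2)},\qquad t\in I_k .$$
This is an e-process by Proposition 4.2(2), since $tr(t)\ge n_kr(n_k)$ and $\sum_{k\ge0}1/((k+1)(k+2))=1$. Its first summand bounds the loss by $n\rho^2+\log2$. Its second bounds the loss by a multiple of $nr(n)+\log\log(n+3)$. ∎

### C.2 Proof of Theorem 4.4

Let $\ell=\log(1/\alpha)$, so that $8\ell\le n\rho^2\le9\ell$. By (13) and the inequalities of Chebyshev and Kolmogorov,
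$$P_f(\log L_n^f<\ell)\le36/\ell,\qquad P_f\Bigl(\max_{t\le n/36}\log L_t^f>\ell/2\Bigr)\le16/\ell .$$
For $\ell\ge416$, the event
$$\Omega_f=\Bigl\{\tau_f\le n,\ \max_{t\le n/36}\log L_t^f\le\ell/2\Bigr\}$$
therefore has probability at least $7/8$. On this event, $\tau_f>n/36$.

**Lower Bound.** Let $\tau$ keep pace, with worst-case Type I error $\alpha'$. Under $P_f$, the time $\tau_f$ is finite almost surely, and $L_\tau^f\le2/\alpha$ on $\{\tau\le\tau_f\}$. Hence
$$\alpha'\ge\mathbb E_{P_f}[1/L_\tau^f;\ \tau\le\tau_f]\ge\alpha/4 .$$
This proves the claim when $R$ is at most a constant. Since $R\le9\ell$, we may assume $R\ge R_0$ and $\ell\ge416$.

Intersect $\{\tau\le\tau_{f_\theta}\}$, $\Omega_{f_\theta}$ and the event in Lemma 4.1(2). The intersection has $\mathbf P$-probability at least $1/4$, and on it one of two cases holds:

- $\tau\le n/36$, and then $1/L_\tau\ge e^{-\ell/2}\ge\alpha e^{R/18}$.
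- $n/36<\tau\le n$, and then $M_\tau/L_\tau\ge\alpha e^{cR}/2$.

Therefore
$$2\alpha'\ge\bar Q_0(\tau\le n)+\bar Q_1(\tau\le n)=\mathbf E\Bigl[\frac{1+M_\tau}{L_\tau};\ \tau\le n\Bigr]\ge\frac\alpha8\,e^{\min\{c,1/18\}R}.$$

**Upper Bound.** If $\ell<416$ or $r(n)\ge\rho^2$, then $\ell\lesssim R+1$, and rejecting immediately suffices. Otherwise $R=nr(n)$.

Let $\sigma=\min\{\tau_f,n\}$ and $X=\log(L_\sigma^f/W_\sigma)$. By Proposition 4.2(3),
$$\mathbb E_{P_f}X_+\le\mathbb E_{P_f}X+\mathbb E_{P_f}e^{-X}\lesssim R+1 .$$
So there is $u\lesssim R+1$, independent of $f$, with $P_f(X>u)\le1/4$.

Let $\tau$ be the first $t\in(n/36,n]$ with $W_t\ge e^{-u}/\alpha$, and let $\tau=\infty$ if there is none. Then $\tau\le\tau_f$ on $\Omega_f\cap\{X\le u\}$, so the test keeps pace. At most seven epochs meet $(n/36,n]$. By Proposition 4.2(2) and (9), every $Q\in\mathcal Q$ satisfies
$$Q(\tau<\infty)\le\alpha e^u\,\mathbb E_Q[W_\tau;\tau<\infty]\le14\,\alpha\,e^{u+2c_1R}.\qquad∎$$

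### C.3 Proof of Corollary 4.5 and Comparison with (6)

Let $r_{ij}$ be the common value of $r_i$ and $r_j$ where they cross. Then
$$r_{13}=\rho\Bigl(\frac\rho m\Bigr)^{\frac{a+b}{1+a+b}},\qquad r_{12}=\frac{\rho^2}m\Bigl(\frac{m^3}{n\rho^2}\Bigr)^{\frac1{2+4a}},\qquad r_{23}=\rho\Bigl(\frac\rho n\Bigr)^{\frac{a+b}{1-a+3b}},$$
where $r_{23}$ is needed only for $a<1/4$.

At $K=1$ we have $r_1\le r_2\le r_3$. The function $r_1$ increases and $r_3$ decreases, while $r_2$ decreases for $a>1/4$ and increases for $a<1/4$. Hence
$$r(n)=\begin{cases}\min\{r_{12},r_{13}\},&a>1/4,\\ \min\{r_{13},r_{23}\},&a<1/4.\end{cases}$$
We now apply Theorem 4.3.

1. Set $m=n$. Since $b\le a$, we have $r_{12}\lesssim r_{13}$ in the first case and $r_{23}\lesssim r_{13}$ in the second.
2. The bound $nr_{13}\lesssim1$ is equivalent to $m\gtrsim n^{1+1/(a+b)}$. For $a>1/4$, the bound $nr_{12}\lesssim1$ is equivalent to $m\gtrsim n^{1+1/(2a-1/2)}$. For $a<1/4$, $nr_{23}\to\infty$.
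3. In the stated range, $r_{23}\lesssim r_{13}$, and $r_{23}$ does not depend on $N$.
4. The loss vanishes exactly when $r(n)/\rho^2\to0$. If $a>1/4$, then $r_{12}/\rho^2\asymp m^{(1-4a)/(2+4a)}\to0$. If $a<1/4$, then $r_{23}/\rho^2\to\infty$, while $r_{13}/\rho^2=(\rho m^{a+b})^{-1/(1+a+b)}$. In this case $a+b<1/2$, so $\rho n^{a+b}\to0$, and the condition on $m$ becomes the stated condition on $N$.

Finally, fix $\rho$. Concavity of $u\mapsto u/(1+u)$ gives
$$\frac{a+b}{1+a+b}\ge\frac a{1+2a}+\frac b{1+2b},$$
with equality only when $a=b$. Thus $R\le nr_{13}$ has smaller order than (6) if $b<a$, or if $a=b$ and $m/n\to\infty$. If $a=b$ and $m\asymp n$, both have order $n^{1/(1+2a)}$. ∎
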